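# The least bias of a nonnegative consistent density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hengartner and Matzner-Løber gave a nonnegative estimator of a twice continuously differentiable density whose error, multiplied by $n^{2/5}$, has a centred Normal limit. This paper determines how small the bias of such an estimator can be. At a point where the density is positive, a nonnegative estimator can have this limit law and bias $O(B_n)$, for every density with two bounded continuous derivatives, if and only if $n^4B_n\to\infty$. The lower bound uses only nonnegativity and consistency. We also show that the least maximal bias on a $C^2$ ball, among nonnegative estimators with mean absolute error at most $R$, has exact order $n^{-4}R^{-9}(\log 1/R)^{-4}$ for $R$ between $n^{-2/5}\log n$ and a small constant. The results extend to every Hölder smoothness and dimension. The estimators attaining these bounds have heavy upper tails.

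**Mathematics Subject Classification.** 62G07, 62G20, 62C20.

**Keywords and phrases.** Nonparametric density estimation, bias reduction, nonnegative estimators, lower bounds, mean absolute error.

## Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a twice continuously differentiable density $f$ with $f(x)>0$. Let $K$ be a symmetric probability kernel, put $K_h=h^{-1}K(\cdot/h)$, and let $\widetilde f$ be the kernel estimator with bandwidth $n^{-\alpha}$, $0<\alpha<1/5$. Hengartner and Matzner-Løber [7] studied the multiplicative correction

$$\widehat f(x)=\frac1n\sum_{j=1}^nK_{h_1}(X_j-x)\frac{\widetilde f(x)}{\widetilde f(X_j)},\qquad h_1=n^{-1/5},\tag{1}$$

and showed, under mild conditions on $K$, that

$$n^{2/5}\big(\widehat f(x)-f(x)\big)\Longrightarrow\mathcal N\big(0,f(x)\|K\|_2^2\big).\tag{2}$$

The bias has disappeared from the limit law and the estimator is still nonnegative. Earlier nonnegative bias corrections are due to Terrell and Scott [17], Jones *et al.* [10] and Hjort and Glad [8]. By Rosenblatt's theorem [16], the exact bias cannot vanish for all densities. We ask how close to zero it can be brought while keeping nonnegativity and (2).

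Known lower bounds on the bias rest mainly on the variance. Doss and Sethuraman [6] and Liu and Brown [12] proved qualitative results of this kind, and Pfanzagl [14] gave an asymptotic version. Low [13] found the exact bias–variance trade-off for linear functionals in Gaussian models, and Derumigny and Schmidt-Hieber [4] developed general inequalities. These results leave our question open, because a limit law does not control the variance.

The closest result with a weaker measure of error is in [5]. For pointwise estimation in white noise, it shows that a bias of at most the minimax order forces a mean absolute deviation of at least that order. This bound does not grow when the bias is reduced further. Jacob and Thiery [9] showed that nonnegativity can obstruct exact unbiasedness in Monte Carlo problems.

This paper shows that the answer is $n^{-4}$. A nonnegative consistent estimator cannot have bias $O(n^{-4})$ at every twice continuously differentiable density. Any larger order is attained, uniformly on $C^2$ balls, by a nonnegative estimator that coincides with (1) with probability tending to one. Both facts follow from matching upper and lower bounds for the trade-off between bias and mean absolute error of nonnegative estimators. To our knowledge, neither the threshold nor this trade-off was known.

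## 1. Nearly unbiased density estimators

Fix $x$ and write $b_f(T)=\mathbb E_fT-f(x)$. Let $\|f\|_{(2)}=\|f\|_\infty+\|f'\|_\infty+\|f''\|_\infty$, and let $\Sigma(L)$ be the set of twice continuously differentiable densities with $\|f\|_{(2)}\le L$.

Let $\mathcal D$ be the set of densities in $\bigcup_L\Sigma(L)$ with $f(x)>0$. With the distance $\|f-g\|_{(2)}+\|f-g\|_1$, it is an open subset of a complete metric space, so a meagre subset of $\mathcal D$ has a dense complement. We always take $L$ so large that $\|f_0\|_{(2)}<L$ for some $f_0\in\mathcal D$.

A sequence $T_n$ is *consistent at $f$* if $T_n\to f(x)$ in $\mathbb P_f$-probability. An estimator is *symmetric* if it does not depend on the order of the observations. Finally, $J$ denotes the uniform density on $[-1/2,1/2]$.

### 1.1. Signed estimators

Without a sign constraint, the limit law (2) does not restrict the bias. Let $V=n^{-1}\sum_jJ_\epsilon(X_j-x)$ and put

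$$T=\widehat f(x)+n\,\mathbf 1\{X_1=\min_jX_j\}\big(V-\widehat f(x)\big).\tag{3}$$

Given the order statistics, the indicator has mean $1/n$. Hence $\mathbb E_fT=\mathbb E_fV$, and the maximal bias on $\Sigma(L)$ is as small as we wish for small $\epsilon$. Also $T=\widehat f(x)$ with probability at least $1-1/n$. This is the randomized debiasing familiar from simulation; see Rhee and Glynn [15].

The estimator (3) takes large negative values. The next section shows that negative values cannot be avoided if the bias is to be arbitrarily small.

### 1.2. Nonnegative estimators

Our correction is multiplicative over the observations. For $r>0$ with $nr\ge\|K_h\|_\infty$, define

$$W=\prod_{j=1}^n\left(1+\frac{J_\epsilon(X_j-x)-K_h(X_j-x)}{nr}\right)\ \ge0.\tag{4}$$

This is a fixed-sample version of the Poisson estimator of an exponential; see Beskos *et al.* [1]. If $\Delta=\int(J_\epsilon-K_h)(y-x)f(y)\,dy$, then $\mathbb E_fW=(1+\Delta/(nr))^n$. For $|\Delta|\le r$ it follows that

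$$0\le\mathbb E_f[r(W-1)]-\Delta\le\frac{\Delta^2}{r},\qquad\mathbb E_f|r(W-1)|\le4r.\tag{5}$$

For small $\epsilon$, adding $r(W-1)$ to the kernel estimator therefore turns a bias of order $h^2$ into one of order $h^4/r$, and lowers the estimate by at most $r$. The choice $h=1/(nr^2)$ suggests a bias $n^{-4}r^{-9}$. The first theorem shows that this order can be improved by exactly four logarithms.

**Theorem 1.1.** *Let*

$$B_n^*(R)=\inf\Big\{\sup_{f\in\Sigma(L)}|b_f(T)|\ :\ T\ge0,\ \sup_{f\in\Sigma(L)}\mathbb E_f|T-f(x)|\le R\Big\}.$$

*There are positive constants $c,C,R_0,n_0$, depending only on $L$, such that for $n\ge n_0$ and $n^{-2/5}\log n\le R\le R_0$,*

$$\frac{c}{n^4R^9\log^4(1/R)}\le B_n^*(R)\le\frac{C}{n^4R^9\log^4(1/R)}.$$

**Remark 1.** The lower bound needs the error constraint at a single density and uses only densities bounded away from zero near $x$. The upper bound holds on all of $\Sigma(L)$, including densities that vanish at $x$.

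Mean absolute error is tied to consistency by the identity

$$\mathbb E_f|T-f(x)|=2\,\mathbb E_f\big(f(x)-T\big)^++b_f(T).\tag{6}$$

When $T\ge0$, the variable $(f(x)-T)^+$ is bounded. A nonnegative consistent estimator whose bias tends to zero thus has mean absolute error tending to zero. This leads to the main result.

**Theorem 1.2.**

*(i) If $T_n\ge0$ is consistent at one $f_0\in\mathcal D$ with $\|f_0\|_{(2)}<L$, then*
$$n^4\sup_{f\in\Sigma(L)}|b_f(T_n)|\to\infty.$$

*(ii) For any $T_n\ge0$, the set of $f\in\mathcal D$ at which $T_n$ is consistent and $b_f(T_n)=O(n^{-4})$ is meagre. The same holds along any fixed subsequence of sample sizes.*

*(iii) Let $n^4B_n\to\infty$, and let $A_n\ge0$ be symmetric estimators. There are estimators $T_n\ge0$ such that, for every $L$,*
$$\sup_{f\in\Sigma(L)}|b_f(T_n)|\le B_n\quad\text{for all large }n,$$
*and $\mathbb P_f(T_n=A_n)\to1$ for every $f\in\mathcal D$ at which $A_n$ is consistent.*

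Taking $A_n=\widehat f(x)$ in (iii), and applying (ii) along a subsequence on which $n^4B_n$ is bounded, we obtain the answer to our question.

**Corollary 1.3.** *Let $B_n>0$. There are nonnegative estimators that have the limit law (2) and bias $O(B_n)$ at every $f\in\mathcal D$ if and only if $n^4B_n\to\infty$.*

**Remark 2.** Statements for each fixed density can be much more optimistic than minimax statements; see Brown *et al.* [3]. Corollary 1.3 is in the fixed-density setting of [7], and Theorem 1.2 shows that the threshold is the same in both settings.

## 2. Extensions

### 2.1. Other orders of smoothness and the multivariate case

Let $\beta>0$ and $d\ge1$. Consider functions on $\mathbb R^d$ with continuous partial derivatives up to order $\lfloor\beta\rfloor$. Let $\|f\|_{(\beta)}$ be the sum of the sup norms of $f$ and these derivatives. If $\beta$ is not an integer, add the Hölder constants of exponent $\beta-\lfloor\beta\rfloor$ of the derivatives of highest order. Define $\Sigma(L)$, $\mathcal D$ and $B_n^*(R)$ with this norm, and put

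$$\rho_n=n^{-\beta/(2\beta+d)},\qquad\Psi_n(R)=\frac1R\big(nR^2\log(1/R)\big)^{-2\beta/d}.$$

**Theorem 2.1.** *There are positive constants $c,C,R_0,n_0$, depending only on $\beta,d,L$, such that*

$$c\,\Psi_n(R)\le B_n^*(R)\le C\,\Psi_n(R)\qquad\text{for }n\ge n_0,\quad\rho_n\log n\le R\le R_0.\tag{7}$$

*Moreover, Theorem 1.2 holds with $\|\cdot\|_{(\beta)}$ in place of $\|\cdot\|_{(2)}$ and $n^{2\beta/d}$ in place of $n^4$.*

**Remark 3.** It is stated in [7] that the bias of (1), multiplied by $n^{2/5}$, is $O(n^{-1/5})$ with three derivatives and $O(n^{-2/5})$ with four. Take $d=1$ and $R=n^{-2/5}$ in (7). The best orders for nonnegative estimators with this mean absolute error are $n^{-2/5}(\log n)^{-6}$ and $n^{-4/5}(\log n)^{-8}$, respectively.

### 2.2. Estimators that integrate to one

The class $\Sigma(L)$ is translation invariant. Applying our construction at each $x$ therefore gives a nonnegative curve estimate whose bias bound is uniform in $x$. Like (1), it need not integrate to one. Imposing that condition costs at least half of the exponent.

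**Proposition 2.2.** *Let $f_0$ be a density with $\|f_0\|_{(\beta)}<L$ that is positive on $Q=[0,1]^d$. Let $\widehat f_n\ge0$ be jointly measurable curve estimators with $\int\widehat f_n\le1$, consistent under $f_0$ at every point of $Q$. Then, for every $\zeta>0$,*

$$n^{\beta/d+\zeta}\sup_{f\in\Sigma(L)}\ \sup_{y\in Q}\big|\mathbb E_f\widehat f_n(y)-f(y)\big|\to\infty.$$

For $\beta\le2$ the exponent $\beta/d$ is sharp. The usual kernel estimator has bias $O(h^\beta)$ and is consistent when $h\to0$ and $nh^d\to\infty$, however slowly.

## 3. Discussion

Table 1 compares the three constraints on the estimator.

**Table 1.** Supremum of the exponents $a$ for which a pointwise consistent estimator can have bias $O(n^{-a})$, uniformly over points and over a $C^2$ ball on the line.

| Constraint | Exponent | Source |
|---|---|---|
| None | $\infty$ | Section 1.1 |
| Nonnegative | $4$ | Theorem 1.2 |
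| Nonnegative with integral one | $2$ | Section 2.2 |

Taking the positive part of an estimate never increases its error, so nonnegativity costs nothing in terms of risk. It does limit the bias, even when the density is bounded away from zero near $x$.

The reason is convexity. Beyond the resolution of the sample, the mean of an accurate estimator can follow $f(x)$ only through large values taken on rare events. For a nonnegative estimator these values are all positive. Along an exponential family, their contribution to the mean is essentially a Laplace transform, hence log-convex. A log-convex function of size $R$ and slope $\delta$ has curvature at least $\delta^2/R$, and this curvature appears as bias.

Our estimators mark the limit of what is possible and are not proposed for practical use. The usual $\chi^2$ bound (see [4]) shows that a maximal bias $B\le n^{-2/5}$ on a $C^2$ ball forces a maximal variance of order at least $1/(n\sqrt B)$. The variance in (2) is thus only that of the limit law. We also make no claim of uniform coverage for confidence intervals.

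## 4. Asymptotics: proofs of the theorems

We prove Theorem 2.1, which contains Theorems 1.1 and 1.2. Take $x=0$. In dimension $d$, write $g_h=h^{-d}g(\cdot/h)$ and let $J$ be uniform on $[-1/2,1/2]^d$. Unnumbered constants $c,C$ may change from line to line. They never depend on $n$ or on the error level.

### 4.1. The lower bound

The proof is a change of measure in the tradition of [2, 4]. It uses three densities, in order to detect curvature.

**Proposition 4.1.** *Let $f_0\in\mathcal D$ and $\varepsilon>0$. There are $c,R_0,n_0>0$ with the following property. For $n\ge n_0$ and $\rho_n\le R\le R_0$, there are $f_+,f_-\in\mathcal D$ within distance $\varepsilon$ of $f_0$ such that every $T\ge0$ with $\mathbb E_{f_0}|T-f_0(0)|\le R$ satisfies*

$$B:=\max\{b_{f_+}(T),\,b_{f_-}(T),\,-b_{f_0}(T)\}\ge c\,\Psi_n(R).$$

*Proof.* We may assume $B<\infty$. Write $a=f_0(0)$, $\mathbb E_0=\mathbb E_{f_0}$ and $\ell=\log(1/R)$. For constants $\gamma,\eta\in(0,1/2]$ to be chosen, define $h,\delta,s$ by

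$$h^d=\frac{\gamma^2}{nR^2\ell},\qquad\delta=\eta h^\beta,\qquad s=\frac{\gamma\delta}{R}.$$

Take $R_0\le\gamma/8$ so small that $\ell\ge2$ and $R\ell\le\gamma$. Since $R\ge\rho_n$, we have $h^\beta\le\rho_n\le R$. Hence $s\le1/2$, and $h\to0$ uniformly in $R$. Note also that $n\delta^2h^d=s^2/\ell$. The constants $C,C_0,C_1$ below do not depend on $\gamma$ or $\eta$.

Let $\psi$ be smooth and compactly supported, with $0\le\psi\le1=\psi(0)$. Put

$$u(y)=\delta\Big(\psi(y/h)-\int\psi(z/h)f_0(z)\,dz\Big),\qquad m(t)=\log\int e^{tu}f_0.$$

Then $|u|\le\delta$, $\int uf_0=0$ and $\int u^2f_0\le C_0\delta^2h^d$. For large $n$, $u(0)\ge\delta/2$. Jensen's inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give

$$0\le n\,m(t)\le C_0t^2s^2/\ell\qquad(|t|\le1/\delta).\tag{8}$$

Define $f_\pm=f_0\exp(\pm u-m(\pm1))$. We have $\|\pm u-m(\pm1)\|_{(\beta)}\le C\eta$, and the norm is submultiplicative up to a constant. Thus $f_\pm$ are within distance $C\eta$ of $f_0$. Fix $\eta$ so that this is at most $\varepsilon$.

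Let $Z=\sum_ju(X_j)$. The likelihood ratios of the sample are $\Lambda_\pm=\exp(\pm Z-nm(\pm1))$. Consider

$$G=(1-s)\Lambda_++(1+s)\Lambda_--2.$$

The arithmetic–geometric mean inequality and (8) give, for every sample,

$$G\ge2\sqrt{1-s^2}\,e^{-C_0s^2}-2\ge-Cs^2.\tag{9}$$

In the other direction, since $m\ge0$ and $s\le1/2$,

$$G\le2(\cosh Z-1)-2s\sinh Z\le(Z^2+2s|Z|)e^{|Z|}\le Cs^2e^{|Z|/s}.$$

The condition $R\ell\le\gamma$ means that $\ell/s\le1/\delta$. By (8), $\mathbb E_0e^{\ell|Z|/s}\le2e^{C_0\ell}$, and therefore

$$\big(\mathbb E_0(G^+)^\ell\big)^{1/\ell}\le Cs^2.\tag{10}$$

Put $Y=T-a$. Nonnegativity gives $Y^-\le a$, and $\mathbb E_0Y^-\le R$. The norm of $Y^-$ in $L^{\ell/(\ell-1)}$ is thus at most $a^{1/\ell}R^{1-1/\ell}\le CR$. By (9), (10) and Hölder's inequality,

$$\mathbb E_0[YG]\ge-\mathbb E_0[Y^+G^-]-\mathbb E_0[Y^-G^+]\ge-C_1Rs^2.\tag{11}$$

On the other hand,

$$\begin{aligned}\mathbb E_0[YG]&=(1-s)\mathbb E_{f_+}T+(1+s)\mathbb E_{f_-}T-2\mathbb E_0T\\&\le(1-s)f_+(0)+(1+s)f_-(0)-2a+4B\\&\le2a\big(\cosh u(0)-1-s\sinh u(0)\big)+4B\\&\le2a\delta^2-as\delta+4B.\end{aligned}$$

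Comparison with (11) yields

$$4B\ge\big(a\gamma-2aR-C_1\gamma^2\big)\frac{\delta^2}{R}.$$

Choose $\gamma=\min\{1/2,a/(2C_1)\}$. The bracket is then at least $a\gamma/4$, and $\delta^2/R$ is a constant multiple of $\Psi_n(R)$. $\square$

### 4.2. The construction

To use (4), we need an estimator of the smoothed density that never falls below $r$. Simple truncation would create too much bias when $nh^d$ grows slowly. We use instead an oversmoothed pilot, as in [7], and add bounded corrections supplied by Lemma 5.1 in the Appendix.

**Proposition 4.2.** *There are $C_*,r_0,n_0>0$, depending only on $\beta,d,L$, with the following property. If $n\ge n_0$ and $\rho_n(\log n)^{4/5}\le r\le r_0$, there is a randomized estimator $T\ge0$, based on $2n$ observations, such that for all $f\in\Sigma(L)$,*

$$\mathbb E_f|T-f(0)|\le C_*r,\qquad|b_f(T)|\le C_*\Psi_n(r).$$

*Proof.* **Parameters.** Let $H$ be a bounded compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. Smoothing with $H_h$ has error $O(h^\beta)$, uniformly on $\Sigma(L)$. Fix an integer $k\ge8+26\beta/d$. For a constant $\kappa\in(0,1]$ chosen below, put

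$$\ell=\log(1/r),\qquad h^d=\frac1{\kappa nr^2\ell},\qquad e_n=\rho_n(\log n)^{3/5}.$$

Take $r_0$ so small that $\kappa\ell\ge1$. Then $h^\beta\le\rho_n$ and $h^{2\beta}/r=\kappa^{-2\beta/d}\Psi_n(r)$.

We have $\ell\le\log n\le(r/\rho_n)^{5/4}$. It follows that $e_n/r\le(\rho_n/r)^{1/4}$ and

$$\Psi_n(r)=r\Big(\frac{\rho_n}{r}\Big)^{2+4\beta/d}\ell^{-2\beta/d}\ge r\Big(\frac{\rho_n}{r}\Big)^{k/4}\ge r\Big(\frac{e_n}{r}\Big)^{k+1}.\tag{12}$$

On $\Sigma(L)$ we have $|f(y)-f(0)|\le C|y|^{\min(\beta,1)}$. We can therefore choose $\epsilon>0$ with $|\int J_\epsilon f-f(0)|\le\Psi_n(r)$ for all $f\in\Sigma(L)$.

**The pilot.** Split the observations into two samples of size $n$. From the first, compute the kernel estimator $\widetilde f$ with kernel $H$ and bandwidth $h_0=n^{-1/(2\beta+d)}$. Let $H^\pm$ be the positive and negative parts of $H$, and set $\theta_\pm=\int H_h^\pm f$. Let $\widetilde\theta_\pm$ be the projection of $\int H_h^\pm\widetilde f$ onto $[0,L\|H\|_1]$, an interval that contains $\theta_\pm$.

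Before projection, each estimate has bias $O(\rho_n)$. It is an average of $n$ independent variables whose absolute values and variances are $O(h_0^{-d})$. By Bernstein's inequality, the event

$$\Omega=\big\{|\widetilde\theta_+-\theta_+|\le e_n,\ |\widetilde\theta_--\theta_-|\le e_n\big\}$$

satisfies

$$\mathbb P_f(\Omega^c)\le4\exp\big(-c(\log n)^{6/5}\big).\tag{13}$$

Write $\mathbb E'$ for expectation given the first sample, and $X_1,\dots,X_n$ for the second sample.

**The bounded corrections.** Put

$$M=(1+\|H\|_\infty)h^{-d},\qquad v=\widetilde\theta_++\widetilde\theta_-+\frac1{\kappa\ell},\qquad t=\sqrt{\kappa\ell v}\ge1.$$

For each sign, mark the observations independently, $X_j$ with probability $(H_h^\pm(X_j)+v)/M$. This is at most one for large $n$, because $v$ is bounded. Given the pilot, the number $S_\pm$ of marks is binomial with parameters $n$ and $(\theta_\pm+v)/M$.

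Set $\lambda_\pm=n(\widetilde\theta_\pm+v)/M$ and $w_\pm=\sqrt{\lambda_\pm}/t$. Since $v\le\widetilde\theta_\pm+v\le2v$,

$$r\le\frac{Mw_\pm}{n}\le r\sqrt{2(1+\|H\|_\infty)}.$$

For large $n$ we have $\lambda_\pm\le n/4$. For small $r_0$,

$$w_\pm\ge\frac{nr}{M}=\frac1{(1+\|H\|_\infty)\kappa r\ell}\ge4(k+1).\tag{14}$$

Let $\Phi_\pm$ be the functions given by Lemma 5.1 for $\lambda_\pm$ and $t$, and put $D_\pm=(M/n)\Phi_\pm(S_\pm)$. There is a constant $C_2\ge1$, independent of $\kappa$, such that always

$$|D_\pm|\le C_2re^{C_2t^2}.\tag{15}$$

On $\Omega$, the parameter $z$ of the lemma satisfies $|z|=n|\theta_\pm-\widetilde\theta_\pm|/(Mw_\pm)\le e_n/r\le1$. By the lemma and (12), on $\Omega$,

$$\mathbb E'|D_\pm|\le Cr,\qquad\big|\mathbb E'D_\pm-(\theta_\pm-\widetilde\theta_\pm)\big|\le C\Psi_n(r).\tag{16}$$

Now fix $\kappa$ so that $C_2\kappa\|H\|_1L\le1/2$.

**The estimator.** Define $W$ by (4), with $H$ in place of $K$. It is nonnegative by (14). Let $\mathcal A$ be the event $\{\widetilde\theta_+-\widetilde\theta_-\ge3C_2re^{C_2t^2}\}$, which depends only on the first sample. Set

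$$T=\begin{cases}\widetilde\theta_+-\widetilde\theta_-+D_+-D_-+r(W-1)&\text{on }\mathcal A,\\[2pt]n^{-1}\sum_jJ_\epsilon(X_j)&\text{on }\mathcal A^c.\end{cases}$$

By (15), $T\ge0$. The number $\Delta=\int(J_\epsilon-H_h)f$ satisfies $|\Delta|\le Ch^\beta\le r$ for large $n$. Thus (5) applies, with $\Delta^2/r\le C\Psi_n(r)$. We consider three events.

*On $\Omega\cap\mathcal A$*, relations (5) and (16) give

$$\mathbb E'T=\theta_+-\theta_-+\Delta+O(\Psi_n(r))=\int J_\epsilon f+O(\Psi_n(r))=f(0)+O(\Psi_n(r)).$$

They also give $\mathbb E'|T-f(0)|\le2e_n+Ch^\beta+Cr\le Cr$.

*On $\Omega\cap\mathcal A^c$*, the conditional bias is at most $\Psi_n(r)$ by the choice of $\epsilon$. We claim that this event can occur only if $f(0)\le Cr$. For large $n$,

$$t^2\le1+\kappa\ell\big(\|H\|_1f(0)+Ch^{\min(\beta,1)}+2e_n\big)\le2+\kappa\|H\|_1\ell f(0).$$

By the definition of $\mathcal A$ and the choice of $\kappa$,

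$$f(0)\le\widetilde\theta_+-\widetilde\theta_-+Cr\le Cr\exp\Big(\frac{\ell f(0)}{2L}\Big).\tag{17}$$

Since $f(0)\le L$, this gives $f(0)\le C\sqrt r$. Hence $\ell f(0)$ is bounded, and a second use of (17) proves the claim. Consequently $\mathbb E'|T-f(0)|\le\mathbb E'T+f(0)\le Cr$.

*On $\Omega^c$*, we use only $0\le\mathbb E'T\le C$. This is clear on $\mathcal A^c$. On $\mathcal A$ it follows from $|D_\pm|\le\widetilde\theta_+\le C$ and (5). By (13), the contribution of $\Omega^c$ to the bias and to the error is smaller than any power of $1/n$. Since $r\ge\Psi_n(r)\ge n^{-2\beta/d}$, the proof is complete. $\square$

### 4.3. Proof of Theorem 2.1

**The bounds (7).** The lower bound is Proposition 4.1, applied with $\|f_0\|_{(\beta)}+\varepsilon\le L$.

For the upper bound, we may assume $C_*\ge1$. Apply Proposition 4.2 with $\lfloor n/2\rfloor$ in place of $n$ and $r=R/C_*$. Then average the estimator over the marks and over all permutations of the observations. This preserves nonnegativity and the mean, and does not increase the mean absolute error. The upper bound is therefore attained by a symmetric nonrandomized estimator.

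**Part (i).** Suppose that the maximal bias is at most $An^{-2\beta/d}$ along a subsequence. By (6), the mean absolute error at $f_0$ tends to zero along it. Proposition 4.1, applied with a fixed $R\le R_0$ and $n$ large, gives

$$A\ge cR^{-1}\big(R^2\log(1/R)\big)^{-2\beta/d}.\tag{18}$$

Letting $R\to0$ gives a contradiction.

**Part (ii).** Restrict $n$ to the given subsequence. For a positive integer $A$, let $F_A$ be the set of $f\in\mathcal D$ at which $T_n$ is consistent and $|b_f(T_n)|\le An^{-2\beta/d}$ for all $n\ge A$. It suffices to show that $F_A$ is nowhere dense.

If not, its closure contains a closed ball of some radius $\varepsilon>0$ about some $f_0\in F_A$. Convergence in $\mathcal D$ implies pointwise convergence of densities. Since $T_n\ge0$, Fatou's lemma gives $b_f(T_n)\le An^{-2\beta/d}$ throughout this ball for $n\ge A$. At $f_0$ we also have $-b_{f_0}(T_n)\le An^{-2\beta/d}$, and the mean absolute error tends to zero by (6). These one-sided bounds are all that Proposition 4.1 requires. We obtain (18), and again a contradiction.

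**Part (iii).** For each large integer $j$, apply the upper bound in (7) with $L=j$ and a fixed $R\le1/j$. For $n\ge n_j$, it gives a symmetric nonnegative estimator with mean absolute error at most $1/j$ and bias at most $C(j)n^{-2\beta/d}$ on $\Sigma(j)$.

Let $j(n)\to\infty$ so slowly that $n\ge n_{j(n)}$ and $C(j(n))\le n^{2\beta/d}B_n$ for large $n$. Call the resulting estimators $V_n$. They satisfy the required bias bound and are consistent at every $f\in\mathcal D$.

Let $U$ be the rank of $X_1$ in the sample, ordered by first coordinate. It is uniform on $\{1,\dots,n\}$ and independent of the unordered sample. With the convention $V_n/0=\infty$, put

$$p=\frac1n\min\big\{n-1,\lfloor nV_n/A_n\rfloor\big\},\qquad T_n=\begin{cases}A_n&\text{if }U\le np,\\[2pt]\dfrac{V_n-pA_n}{1-p}&\text{otherwise.}\end{cases}$$

Then $T_n\ge0$, and its conditional mean given the unordered sample is $V_n$. The two estimators thus have the same bias. If $A_n$ is consistent at $f\in\mathcal D$, then $V_n/A_n\to1$ in probability. Hence $\mathbb P_f(T_n\ne A_n)\le\mathbb E_f(1-p)\to0$. $\square$

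### 4.4. Proof of Proposition 2.2

Suppose that the double supremum, $B_n$ say, is $O(n^{-\beta/d-\zeta})$ along a subsequence. Choose $h\asymp n^{-1/d-\zeta/(2\beta)}$ with $1/h$ an integer. Then $B_n=o(h^\beta)$, and $nh^d$ decays as a power of $n$.

By (6) and dominated convergence, $\mathbb E_{f_0}\int_Q|\widehat f_n-f_0|\to0$. So one of the $h^{-d}$ cubes $Q_n=y_n+hQ$ that tile $Q$ satisfies $h^{-d}\mathbb E_{f_0}\int_{Q_n}|\widehat f_n-f_0|\to0$.

Take a smooth $\phi\ne0$, supported in $Q$, with integral zero. Put $\phi_n=\phi((\cdot-y_n)/h)$, $\delta=\eta h^\beta$ and $f_1=f_0+\delta\phi_n$. For a small constant $\eta>0$, $f_1\in\Sigma(L)$. The statistic $Y=h^{-d}\int\phi_n(\widehat f_n-f_0)$ satisfies

$$|Y|\le Ch^{-d},\qquad\mathbb E_{f_0}|Y|\to0,\qquad\mathbb E_{f_1}Y-\mathbb E_{f_0}Y\ge\delta\|\phi\|_2^2-CB_n.$$

Let $N$ be the number of observations in $Q_n$. On $\{N\le k\}$, the likelihood ratio differs from one by at most $C(k)\delta$. Under either density, $\mathbb P(N>k)\le(Cnh^d)^{k+1}$, which is $o(\delta h^d)$ for a large fixed $k$. Therefore

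$$\mathbb E_{f_1}Y-\mathbb E_{f_0}Y\le C(k)\,\delta\,\mathbb E_{f_0}|Y|+o(\delta)=o(\delta),$$

a contradiction. $\square$

## 5. Appendix

The following lemma gives a bounded estimator of a binomial mean that is unbiased to high order near a given value. It is an approximate, fixed-sample relative of the Bernoulli factories of Keane and O'Brien [11]. The parameter $t$ makes its mean absolute value smaller than the standard deviation, which is the source of the logarithm in (7).

**Lemma 5.1.** *For each integer $k\ge1$ there is a constant $C$ with the following property. Let $0<\lambda\le n/4$, $t\ge1$ and $w=\sqrt\lambda/t\ge4(k+1)$. There is a function $\Phi$ on $\{0,\dots,n\}$ with $\|\Phi\|_\infty\le Cwe^{Ct^2}$ such that, if $S$ is binomial with $n$ trials and mean $\lambda+wz$, where $|z|\le1$, then*

$$\mathbb E|\Phi(S)|\le Cw,\qquad|\mathbb E\Phi(S)-wz|\le Cw|z|^{k+1}.$$

*Proof.* Let $\pi$ be the binomial mass function for $z=0$, and $\mathbb E_0$ the corresponding expectation. Put $\tau=\lceil t\sqrt\lambda\rceil\le2\lambda/w$ and consider the distinct integers

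$$s_{ij}=\lceil\lambda\rceil+i+j\tau,\qquad0\le i<\tau,\quad0\le j\le k.$$

They lie in $[\lambda,\lambda+(k+1)\tau]\subset[\lambda,3\lambda/2]$. For each $i$, let $p_{i0},\dots,p_{ik}$ be the Lagrange polynomials of the nodes $s_{i0},\dots,s_{ik}$. Define

$$c_{ij}=\mathbb E_0[(S-\lambda)p_{ij}(S)],\qquad\Phi(s_{ij})=\frac{c_{ij}}{\tau\,\pi(s_{ij})},$$

and put $\Phi=0$ elsewhere. By Lagrange interpolation, for every polynomial $p$ of degree at most $k$,

$$\mathbb E_0[\Phi(S)p(S)]=\mathbb E_0[(S-\lambda)p(S)].\tag{19}$$

As a polynomial in $(s-\lambda)/\tau$, each $p_{ij}$ has coefficients bounded in terms of $k$. Its constant term contributes nothing to $c_{ij}$. Since $\lambda\ge1$, we have $\mathbb E_0|S-\lambda|^m\le C\lambda^{m/2}$ for $m\le k+1$. Thus

$$|c_{ij}|\le C\sum_{m=1}^k\lambda^{(m+1)/2}\tau^{-m}\le Cw.\tag{20}$$

The distribution $\pi$ has a mode in $(\lambda-1,\lceil\lambda\rceil]$, with mass at least $c/\sqrt\lambda$ by Chebyshev's inequality. For integers $s\in(\lambda-1,3\lambda/2]$,

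$$\frac{\pi(s+1)}{\pi(s)}=\frac{\lambda}{s+1}\cdot\frac{n-s}{n-\lambda}\ge\exp\Big(-\frac{2(s+1-\lambda)}{\lambda}\Big).$$

Multiplying these ratios gives $\pi(s_{ij})\ge c\lambda^{-1/2}e^{-Ct^2}$. With (20), this proves the bound on $\|\Phi\|_\infty$.

The likelihood ratio with respect to $z=0$ is the polynomial in $z$

$$\Lambda_z(s)=\Big(1+\frac{wz}{\lambda}\Big)^s\Big(1-\frac{wz}{n-\lambda}\Big)^{n-s}.$$

For complex $z$ with $|z|\le1$ and $s=s_{ij}$, expanding the logarithms gives

$$\log|\Lambda_z(s)|\le w(s-\lambda)\Big(\frac1\lambda+\frac1{n-\lambda}\Big)+C\frac{w^2}{\lambda}\le C.$$

For real $z$, it follows from (20) that $\mathbb E|\Phi(S)|=\tau^{-1}\sum_{i,j}|c_{ij}|\Lambda_z(s_{ij})\le Cw$. Likewise, the polynomial

$$F(z)=\frac1\tau\sum_{i,j}c_{ij}\Lambda_z(s_{ij})-wz=\mathbb E_0\big[\{\Phi(S)-(S-\lambda)\}\Lambda_z(S)\big]$$

is bounded by $Cw$ on the closed unit disc. The coefficient of $z^m$ in $\Lambda_z(s)$ is a polynomial in $s$ of degree at most $m$. By (19), $F$ therefore has a zero of order at least $k+1$ at the origin. The maximum principle, applied to $F(z)/z^{k+1}$, gives $|F(z)|\le Cw|z|^{k+1}$. $\square$
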